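\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
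\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Optimality of Alternating Minimization among Best-Response Algorithms for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization (AM) repeatedly replaces one block of variables by its exact minimizer, or best response. Over-relaxation, Anderson mixing and related schemes try to accelerate it using only these best responses and, sometimes, objective values. On quadratics with condition number $\kappa$, extrapolation reduces the cost from order $\kappa$ to order $\sqrt\kappa$. We show that on general smooth strongly convex objectives it cannot gain even a constant factor as $\kappa\to\infty$. With two blocks, the dimension-free number of best responses needed to reduce the optimality gap by a factor $\varepsilon$ is $(1+o(1))\frac{\kappa}{4}\ln\frac1\varepsilon$, which plain AM attains. The lower bound covers all randomized algorithms and allows any dimension-independent number of function evaluations. With $n$ blocks the complexity is $\Theta(n\kappa\log(1/\varepsilon))$, and the optimal error without a strong convexity bound is $\Theta(nLR^2/N)$ after $N\geq n$ calls. We also show that best responses alone admit no analogue of the ellipsoid method: in dimension $O(\log^2\kappa)$, every algorithm needs $\kappa^{\Omega(1)}$ of them.
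\end{abstract}

\section{Introduction}
We consider the block-structured problem
\begin{align}
    \min_{w=(w_1,\ldots,w_n)\in(\RR^d)^n}\quad f(w),
    \label{eq:problem}
\end{align}
where $n\geq2$ and $f$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. In many learning problems it is easy to minimize over one block while the others are held fixed. We call the result a \emph{best response}, as in a potential game whose players control the blocks. Iterating best responses gives alternating minimization (AM). The same pattern underlies backfitting, Sinkhorn scaling, alternating least squares and the EM algorithm. With two blocks, AM reduces the optimality gap by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps \citep{beck2013}, which is slow when $\kappa$ is large.

A large literature therefore wraps an extrapolation scheme around the minimization step. Examples are adaptive over-relaxation \citep{salakhutdinov2003}, SQUAREM \citep{varadhan2008}, quasi-Newton acceleration \citep{zhou2011} and Anderson mixing \citep{anderson1965,walker2011,bertrand2021}. These schemes are popular because they treat that step as a black box, with objective values used at most to select or reject a step. For quadratic objectives the gain is classical: Chebyshev extrapolation replaces $\kappa$ by $\sqrt\kappa$ \citep{golub1961}.

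For general convex objectives, the known accelerated versions of AM need more than best responses. They either evaluate gradients \citep{diakonikolas2018,guminov2021} or assume that the blocks are coupled through a quadratic term \citep{chambolle2015}. A best response tells us where a partial gradient vanishes, but not what the gradient is at the current point. This leaves the following question:
\begin{center}
\emph{Can alternating minimization be accelerated using only best responses and function values?}
\end{center}
We show that in the worst case it cannot. The sweep map of a two-block quadratic has real spectrum, and this is what extrapolation exploits. The best responses of a general convex function can rotate, even when they are exactly linear, and the rotation costs almost nothing in condition number.

\textbf{Our contributions} are the following.
\begin{itemize}[leftmargin=*]
    \item We determine the dimension-free best-response complexity of \eqref{eq:problem}. For two blocks it lies between
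    \begin{align*}
        \frac{\kappa-2\sqrt\kappa\ln\kappa-1}{4}\ln\frac1\varepsilon-1
        \qquad\text{and}\qquad
        \frac\kappa4\ln\frac1\varepsilon+2,
    \end{align*}
    so AM is optimal including its leading constant. For $n$ blocks, minimizing over a uniformly random block is optimal up to an absolute constant, with or without a strong convexity bound. The lower bounds allow randomization, arbitrary query points, function values and exact line searches.
    \item We show that every Lipschitz map that sufficiently decreases a smooth strongly convex potential is the best-response map of a convex objective. From this we construct two-block problems of dimension $O(k^2)$ and condition number $2^{O(k)}$ that require $2^k-1$ best responses when values are unavailable. Hence no algorithm that uses only best responses has complexity polynomial in $d$, $\log\kappa$ and $\log(1/\varepsilon)$.
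\end{itemize}

\paragraph{Notation} For $0<\mu<L$, let $\cF_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Norms are Euclidean or the induced operator norms. The minimizer of $f$ is $w^*$, the minimum is $f_*$, and $\Delta:=f(0)-f_*$. We view $\CC$ as $\RR^2$, with $\ip xy=\re(\bar xy)$. Asymptotic notation hides only absolute constants.

\section{Related Work}
Our results connect the analysis of block minimization with oracle complexity.

\paragraph{Alternating minimization and its acceleration}
Non-asymptotic linear and sublinear rates for two-block AM are given by \citet{beck2013} and \citet{beck2015}. \citet{nesterov2012} analyzes random block gradient steps, and his argument also applies to exact block minimization. Slow examples are known for particular update rules, such as cyclic coordinate descent on quadratics \citep{sun2021}. They do not constrain an algorithm that is free to choose where it requests a best response.

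Accelerated rates for general smooth convex objectives are obtained by \citet{diakonikolas2018} and \citet{guminov2021}, who combine block minimization with a momentum sequence built from gradients. For black-box extrapolation, the guarantees we know of are weaker. \citet{toth2015} prove local convergence of Anderson mixing at essentially the unaccelerated rate. \citet{scieur2016} obtain accelerated rates asymptotically, when the iteration is close to a symmetric linear map. Our lower bound shows that no black-box scheme can have a dimension-free accelerated guarantee on all of $\cF_{\mu,L}$.

\paragraph{Oracle lower bounds}
With gradients, the dimension-free complexity of $\cF_{\mu,L}$ is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ for large $\kappa$ \citep{nemirovski1983}. \citet{drori2022} obtain exact bounds through convex interpolation, and we likewise build our objectives with the interpolation theorem of \citet{taylor2017}. Fixed points of general contractions are hard to find \citep{nemirovsky1992,park2022}. These bounds do not apply to \eqref{eq:problem} until one knows which contractions arise as best responses, and at what condition number.

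The link between spectral regions, conformal maps and Krylov methods is classical \citep{driscoll1998}, and \citet{azizian2020} apply it to smooth games. Closest in technique is the work of \citet{vasin2026}. They apply potential theory to a quadratic objective with an adversarial affine gradient oracle and show that a fixed relative error degrades the accelerated rate. Our oracle is exact, so the complex spectrum has to come from the objective itself. Our passage from Krylov methods to all randomized algorithms is a variant of the block Krylov reduction of \citet{chewi2023}.

In low dimension, even function comparisons or signs of directional derivatives allow complexity polynomial in the dimension and in $\log(1/\varepsilon)$ \citep{karabag2021}. Best-response oracles have been studied for zero-sum matrix games \citep{hazan2016}. We are not aware of earlier lower bounds that separate best responses from gradients in convex minimization.

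\section{What Best Responses Can and Cannot Achieve}
This section fixes the oracle model and records the rate of AM. It then identifies a region of the complex plane in which every point is an eigenvalue of some best-response map, and turns that region into a lower bound.

\subsection{The oracle and the AM algorithm}
\begin{assumption}\label{ass:class}
The objective belongs to $\cF_{\mu,L}$, and $\mu$ and $L$ are known.
\end{assumption}
Under this assumption the best response
\begin{align*}
    \BR_i(w):=\argmin_{u\in\RR^d}f(w_1,\ldots,w_{i-1},u,w_{i+1},\ldots,w_n)
\end{align*}
exists and is unique, so ties play no role in our results.

\begin{definition}\label{def:alg}
An \emph{$(N,Q)$-algorithm} is a measurable, possibly randomized procedure that makes at most $Q$ adaptive oracle calls and then outputs a point $\hat w$. Each call names an arbitrary point $w$ and receives either $f(w)$ or $\BR_i(w)$ for a block $i$ of its choice. At most $N$ of the calls are best responses. Answers are exact, and computation and memory are unrestricted.
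\end{definition}

\begin{algorithm}[ht]
\caption{Alternating minimization (AM)}\label{alg:am}
\begin{algorithmic}
\Require Number of calls $N$, initialization $w^0=0$.
\For{$t=0,\ldots,N-1$}
\State Choose a block $i_t$, either alternately (when $n=2$) or independently and uniformly.
\State Obtain $w^{t+1}$ from $w^t$ by replacing block $i_t$ with $\BR_{i_t}(w^t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following upper bounds are direct consequences of known arguments \citep{nesterov2012,beck2013,deklerk2017}. Throughout, $\rho:=(\kappa-1)/(\kappa+1)$.

\begin{proposition}[Rates of AM]\label{prop:upper}
Let Assumption~\ref{ass:class} hold, let $N\geq2$, and suppose that $\norm{w-w^*}\leq R$ whenever $f(w)\leq f(0)$. With two alternating blocks, Algorithm~\ref{alg:am} satisfies
\begin{align}
    f(w^N)-f_*\leq\min\Big\{\rho^{2(N-1)}\Delta,\ \frac{2LR^2}{N-1}\Big\}.
    \label{eq:upper-two}
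\end{align}
With $n$ uniformly sampled blocks, it satisfies
\begin{align}
    \EE f(w^N)-f_*\leq\min\Big\{\Big(1-\frac1{n\kappa}\Big)^N\Delta,\ \frac{2nLR^2}{N}\Big\}.
    \label{eq:upper-n}
\end{align}
\end{proposition}

\subsection{Best responses with complex spectrum}
Rescale $f$ so that $\mu=1-\rho$ and $L=1+\rho$. For real $\lambda\in[-\rho,\rho]$, the quadratic $\frac12x^2+\frac12y^2-\lambda xy$ lies in $\cF_{\mu,L}$, and each of its best responses multiplies the other variable by $\lambda$. Beyond quadratics, this interval widens to a lens. Define
\begin{align}
    \theta:=\arctan\sqrt{2(1-\rho^2)},
    \qquad
    \Lambda:=\big\{\lambda\in\CC:\ \rho^2-|\lambda|^2\geq2\rho\,|\im\lambda|\tan\theta\big\}.
    \label{eq:lens}
\end{align}
The set $\Lambda$ is bounded by two circular arcs that meet at $\pm\rho$ with interior angle $\pi-2\theta$. Since $\theta\leq\sqrt{8/\kappa}$, it fills almost the whole disc of radius $\rho$ when $\kappa$ is large.

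\begin{proposition}[Rotating best responses]\label{prop:lens}
For $\lambda\in\Lambda$, let $a_\lambda:=1-\rho^2+\frac12(\rho^2-|\lambda|^2)>0$. There is a function $f_\lambda\in\cF_{1-\rho,1+\rho}$ on $\CC\times\CC$ such that, for all $x,y\in\CC$,
\begin{align}
    \argmin_{u}f_\lambda(x,u)=\lambda x,
    \qquad
    \argmin_{u}f_\lambda(u,y)=\lambda y,
    \qquad
    \min_{u}f_\lambda(x,u)=\frac{a_\lambda}{2}|x|^2.
    \label{eq:lens-responses}
\end{align}
\end{proposition}

For nonreal $\lambda$, the function $f_\lambda$ is not twice differentiable at its minimizer. A Hessian $H$ there would give the sweep map the Jacobian $H_{xx}^{-1}H_{xy}H_{yy}^{-1}H_{yx}$, whose eigenvalues are real and nonnegative, whereas the sweep map of $f_\lambda$ is multiplication by $\lambda^2$. Gradient-based acceleration needs no Hessian and works on all of $\cF_{\mu,L}$.

\subsection{Why black-box acceleration is impossible}
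The lens determines an effective condition number and a corresponding rate:
\begin{align}
    q:=1+\frac{2\theta}{\pi},
    \qquad
    \hat\kappa:=\kappa^{1/q},
    \qquad
    \hat\rho:=\frac{\hat\kappa-1}{\hat\kappa+1}.
    \label{eq:effective}
\end{align}
The interval $[-\rho,\rho]$ would correspond to $\theta=\pi/2$ and $\hat\kappa=\sqrt\kappa$, which is the Chebyshev rate. For the lens we have $q\leq1+2/\sqrt\kappa$, and so $1/q\geq1-2/\sqrt\kappa$. Since $\ln\kappa/\sqrt\kappa\leq2/e$,
\begin{align}
    \hat\kappa\geq\kappa\exp\Big(-\frac{2\ln\kappa}{\sqrt\kappa}\Big)
    \geq\max\Big\{\kappa-2\sqrt\kappa\ln\kappa,\ \frac\kappa5\Big\}.
    \label{eq:effective-bound}
\end{align}

\begin{theorem}\label{thm:main}
Fix $0<\mu<L$, $\Delta>0$, $\eta\in(0,1)$, and integers $n\geq2$ and $Q\geq N\geq0$. Let $m:=\lfloor n/2\rfloor$. There is a block dimension $d=O(n(N+1)^4(Q+1)/\eta^2)$ with the following property. For every $(N,Q)$-algorithm on $(\RR^d)^n$, there is $f\in\cF_{\mu,L}$ with $f(0)-f_*=\Delta$ on which, with probability at least $1-\eta$,
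\begin{align}
    f(\hat w)-f_*\geq(1-\eta)\,\hat\rho^{\,2(N/m+1)}\Delta.
    \label{eq:main}
\end{align}
\end{theorem}

The number of function values affects only the dimension of the hard instance. To state the resulting complexity, let $\mathsf N_n(\kappa,\varepsilon)$ be the least $N$ for which there is a finite $Q$ with the following property: in every dimension, some $(N,Q)$-algorithm achieves $f(\hat w)-f_*\leq\varepsilon\Delta$ with probability at least $1/2$ on every $f\in\cF_{\mu,L}$.

\begin{corollary}[Best-response complexity]\label{cor:complexity}
For all $\kappa>1$ and $\varepsilon\in(0,1)$,
\begin{align}
    \frac{\hat\kappa-1}{4}\ln\frac1\varepsilon-1
    &\leq\mathsf N_2(\kappa,\varepsilon)\leq\frac\kappa4\ln\frac1\varepsilon+2,
    \label{eq:complexity-two}\\
    \Big\lfloor\frac n2\Big\rfloor\Big(\frac{\hat\kappa-1}{4}\ln\frac1\varepsilon-1\Big)
    &\leq\mathsf N_n(\kappa,\varepsilon)\leq n\kappa\ln\frac2\varepsilon+1.
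    \label{eq:complexity-n}
\end{align}
In particular, $\mathsf N_2(\kappa,\varepsilon)=(1+o(1))\frac\kappa4\ln\frac1\varepsilon$ as $\kappa\to\infty$, uniformly in $\varepsilon\leq1/2$. Moreover, $\mathsf N_n(\kappa,\varepsilon)=\Theta(n\kappa\ln\frac1\varepsilon)$ for $\kappa\geq50$ and $\varepsilon\leq1/2$.
\end{corollary}

The bounds in Proposition~\ref{prop:upper} that do not involve $\mu$ are also tight.

\begin{corollary}[No accelerated sublinear rate]\label{cor:convex}
Fix $L,R>0$ and $Q\geq N\geq n$. In a suitable dimension, for every $(N,Q)$-algorithm there is an $L$-smooth convex $f$ with unique best responses, whose sublevel set $\{f\leq f(0)\}$ lies within distance $R$ of $w^*$, on which
\begin{align*}
    f(\hat w)-f_*\geq c\,\frac{nLR^2}{N}
\end{align*}
with probability at least $3/4$. Here $c>0$ is an absolute constant.
\end{corollary}

\begin{remark}\label{rem:probes}
The proof uses only one property of a value call: its answer is unchanged when the objective and the query point are rotated together within blocks. Theorem~\ref{thm:main} therefore also allows calls for directional derivatives, gradient norms, exact line searches and exact minimization over the span of named points. In that case $Q$ counts all the points and directions named in the calls.
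\end{remark}

\paragraph{Comparison with accelerated AM.}
Corollary~\ref{cor:convex} shows that the gradient evaluations of \citet{diakonikolas2018} and \citet{guminov2021} cannot be replaced by best responses and line searches. It does not rule out acceleration for a specific model. In Sinkhorn scaling, for example, the known form of the objective lets one recover a partial gradient from a best response. An accelerator with a dimension-free worst-case guarantee must use some such information beyond smoothness and convexity.

\section{Best Responses in Low Dimension}
The instances behind Theorem~\ref{thm:main} have affine best responses, so $d+1$ calls per block solve them. This leaves room for an analogue of the ellipsoid method, with cost polynomial in $d$ and logarithmic in $\kappa/\varepsilon$. To exclude it, we first show that nonlinear best responses are essentially arbitrary descent maps.

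\begin{proposition}[Descent maps are best responses]\label{prop:realization}
Let $B>1$, let $\varphi\in\cF_{1/B,B}$ on $\RR^d$, and let $T:\RR^d\to\RR^d$ be $B$-Lipschitz with
\begin{align}
    \varphi(x)-\varphi(T(x))\geq\frac1B\big(\norm{T(x)-x}^2+\norm{\nabla\varphi(x)}^2\big)
    \qquad\text{for all }x.
    \label{eq:descent-map}
\end{align}
Set $\mu=1/(40B^3)$ and $L=\mu+1/\mu$. Then some $f\in\cF_{\mu,L}$ on $\RR^d\times\RR^d$ satisfies
\begin{align*}
    \argmin_uf(x,u)=\argmin_uf(u,x)=T(x),
    \qquad
    \min_uf(x,u)=\varphi(x)
    \qquad\text{for all }x.
\end{align*}
\end{proposition}

We apply this proposition to a map that hides a chain of $2^k-1$ random vectors. Each vector is disclosed only at points that already lie near its predecessor or a later vector. The chain fits into $k$ groups of coordinates because the groups are reused in the order of the Tower of Hanoi. Geometrically decreasing weights keep the potential convex.

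\begin{theorem}\label{thm:lowdim}
There is an absolute constant $C$ such that for every integer $k\geq1$ there are $0<\mu<L$ with $\kappa\leq C^k$ and the following property. Let $n=2$ and $d=4k^2$. For every randomized algorithm that makes at most $2^k-2$ best-response calls and no value calls, there is $f\in\cF_{\mu,L}$ with $\Delta>0$ on which, with probability at least $3/4$,
\begin{align*}
    f(\hat w)-f_*\geq\frac{\Delta}{8k\kappa}.
\end{align*}
Consequently, no algorithm that uses only best responses has query complexity polynomial in $d$, $\log\kappa$ and $\log(1/\varepsilon)$.
\end{theorem}

\begin{remark}
The lower bound is $2^{\Omega(\sqrt d)}$ in terms of the dimension and $\kappa^{\Omega(1)}$ in terms of the condition number. Value calls must be excluded here, because values alone give polynomial complexity \citep{nemirovski1983,karabag2021}. Hiding a long chain in few dimensions is familiar from lower bounds for Brouwer fixed points \citep{hirsch1989}. The additional difficulty in our setting is that the map must decrease a convex function at every point.
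\end{remark}

\section{Conclusions}
Best responses and function values do not suffice to accelerate block minimization on smooth convex objectives in high dimension. With two blocks, plain AM is optimal up to a factor that tends to one as the condition number grows. With more blocks, uniformly random block minimization is optimal up to an absolute constant. Without function values, polynomial dependence on $\kappa$ persists even in dimension $O(\log^2\kappa)$.

Several questions remain. We have not determined the exact rate for a fixed $\kappa$, which lies between $\hat\rho$ and $\rho$, or the best exponent of $\kappa$ in low dimension. Our constructions use blocks of growing dimension and do not cover scalar coordinate minimization. They also give no control of the Hessian, so they leave open what black-box extrapolation can gain when the Hessian is Lipschitz.

\begin{thebibliography}{99}
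\small
\bibitem[Anderson(1965)]{anderson1965}
D.~G. Anderson. Iterative procedures for nonlinear integral equations. \emph{Journal of the ACM}, 12, 1965.

\bibitem[Azizian et~al.(2020)]{azizian2020}
W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien and G.~Gidel. Accelerating smooth games by manipulating spectral shapes. \emph{AISTATS}, 2020.

\bibitem[Beck(2015)]{beck2015}
A.~Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. \emph{SIAM Journal on Optimization}, 25, 2015.

\bibitem[Beck and Tetruashvili(2013)]{beck2013}
A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM Journal on Optimization}, 23, 2013.

\bibitem[Bertrand and Massias(2021)]{bertrand2021}
Q.~Bertrand and M.~Massias. Anderson acceleration of coordinate descent. \emph{AISTATS}, 2021.

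\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem[Chambolle and Pock(2015)]{chambolle2015}
A.~Chambolle and T.~Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. \emph{SMAI Journal of Computational Mathematics}, 1, 2015.

\bibitem[Chewi et~al.(2023)]{chewi2023}
S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.

\bibitem[de~Klerk et~al.(2017)]{deklerk2017}
E.~de~Klerk, F.~Glineur and A.~B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. \emph{Optimization Letters}, 11, 2017.

\bibitem[Diakonikolas and Orecchia(2018)]{diakonikolas2018}
J.~Diakonikolas and L.~Orecchia. Alternating randomized block coordinate descent. \emph{ICML}, 2018.

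\bibitem[Driscoll et~al.(1998)]{driscoll1998}
T.~A. Driscoll, K.-C. Toh and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Review}, 40, 1998.

\bibitem[Drori and Taylor(2022)]{drori2022}
Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{Journal of Complexity}, 68, 2022.

\bibitem[Golub and Varga(1961)]{golub1961}
G.~H. Golub and R.~S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numerische Mathematik}, 3, 1961.

\bibitem[Guminov et~al.(2021)]{guminov2021}
S.~Guminov, P.~Dvurechensky, N.~Tupitsa and A.~Gasnikov. On a combination of alternating minimization and Nesterov's momentum. \emph{ICML}, 2021.

\bibitem[Hazan and Koren(2016)]{hazan2016}
E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.

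\bibitem[Hirsch et~al.(1989)]{hirsch1989}
M.~D. Hirsch, C.~H. Papadimitriou and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5, 1989.

\bibitem[Karabag et~al.(2021)]{karabag2021}
M.~O. Karabag, C.~Neary and U.~Topcu. Smooth convex optimization using sub-zeroth-order oracles. \emph{AAAI}, 2021.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nemirovsky(1992)]{nemirovsky1992}
A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8, 1992.

\bibitem[Nesterov(2012)]{nesterov2012}
Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22, 2012.

\bibitem[Park and Ryu(2022)]{park2022}
J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML}, 2022.

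\bibitem[Salakhutdinov and Roweis(2003)]{salakhutdinov2003}
R.~Salakhutdinov and S.~Roweis. Adaptive overrelaxed bound optimization methods. \emph{ICML}, 2003.

\bibitem[Scieur et~al.(2016)]{scieur2016}
D.~Scieur, A.~d'Aspremont and F.~Bach. Regularized nonlinear acceleration. \emph{NeurIPS}, 2016.

\bibitem[Sun and Ye(2021)]{sun2021}
R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Mathematical Programming}, 185, 2021.

\bibitem[Taylor et~al.(2017)]{taylor2017}
A.~B. Taylor, J.~M. Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

\bibitem[Toth and Kelley(2015)]{toth2015}
A.~Toth and C.~T. Kelley. Convergence analysis for Anderson acceleration. \emph{SIAM Journal on Numerical Analysis}, 53, 2015.

\bibitem[Varadhan and Roland(2008)]{varadhan2008}
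R.~Varadhan and C.~Roland. Simple and globally convergent methods for accelerating the convergence of any EM algorithm. \emph{Scandinavian Journal of Statistics}, 35, 2008.

\bibitem[Vasin and Gasnikov(2026)]{vasin2026}
A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

\bibitem[Walker and Ni(2011)]{walker2011}
H.~F. Walker and P.~Ni. Anderson acceleration for fixed-point iterations. \emph{SIAM Journal on Numerical Analysis}, 49, 2011.

\bibitem[Zhou et~al.(2011)]{zhou2011}
H.~Zhou, D.~Alexander and K.~Lange. A quasi-Newton acceleration for high-dimensional optimization algorithms. \emph{Statistics and Computing}, 21, 2011.
\end{thebibliography}

\newpage
\appendix

\section{Proofs of the Main Results}
We begin with two lemmas that do not refer to any algorithm. The first builds a convex function from prescribed values and gradients. The second shows that a low-degree polynomial equal to one at $\lambda=1$ cannot be small on the lens.

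\begin{lemma}[Interpolation]\label{lem:interp}
Let $0<\mu<L$, and let $\mathcal D\subset\RR^p\times\RR^p\times\RR$ be nonempty. Suppose that all $(w,g,h),(w',g',h')\in\mathcal D$ satisfy
\begin{align}
    h-h'-\ip{g'}{\delta w}\geq\frac\mu2\norm{\delta w}^2+\frac{\norm{\delta g-\mu\,\delta w}^2}{2(L-\mu)},
    \label{eq:interp}
\end{align}
where $\delta w=w-w'$ and $\delta g=g-g'$. Then some $f\in\cF_{\mu,L}$ has $f(w)=h$ and $\nabla f(w)=g$ for all $(w,g,h)\in\mathcal D$. Each of the following conditions implies \eqref{eq:interp}.
\begin{enumerate}[label=(\alph*)]
    \item $\mu=1-\rho$, $L=1+\rho$, and
    \begin{align}
        4\rho\,\big|h-h'-\tfrac12\ip{g+g'}{\delta w}\big|
        \leq2\ip{\delta g}{\delta w}-\norm{\delta g}^2-(1-\rho^2)\norm{\delta w}^2.
        \label{eq:interp-sym}
    \end{align}
    \item $\mu\leq1/2$, $L=\mu+1/\mu$, and $h-h'-\ip{g'}{\delta w}\geq\mu(\norm{\delta w}^2+\norm{\delta g}^2)$.
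\end{enumerate}
\end{lemma}
\begin{proof}
For finite $\mathcal D$, the first statement is the interpolation theorem of \citet{taylor2017}. In general, enumerate a countable dense subset of $\mathcal D$, and let $f_j$ interpolate its first $j$ triples. The functions $f_j$ share a value and a gradient at one point and have $L$-Lipschitz gradients. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly together with its gradients. The limit lies in $\cF_{\mu,L}$ and interpolates the dense subset. By continuity it interpolates $\mathcal D$.

Subtracting $\frac12\ip{\delta g}{\delta w}$ from both sides of \eqref{eq:interp} gives the equivalent inequality
\begin{align*}
    h-h'-\tfrac12\ip{g+g'}{\delta w}
    \geq\frac{\norm{\delta g}^2-(L+\mu)\ip{\delta g}{\delta w}+\mu L\norm{\delta w}^2}{2(L-\mu)}.
\end{align*}
This proves (a). Under (b), the right-hand side of \eqref{eq:interp} is at most $(\mu/2+\mu^3)\norm{\delta w}^2+\mu\norm{\delta g}^2$, and $\mu/2+\mu^3\leq\mu$.
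\end{proof}

\begin{lemma}[Polynomials on the lens]\label{lem:poly}
For every $N\geq0$, there are $J\leq(N+2)^2+1$ points $\lambda_1,\ldots,\lambda_J\in\Lambda$ and positive weights $\omega_1,\ldots,\omega_J$ with sum one such that
\begin{align}
    \sum_{l=1}^J\omega_l|p(\lambda_l)|^2\geq\hat\rho^{\,2j}
    \label{eq:poly}
\end{align}
for every $j\leq N+1$ and every real polynomial $p$ of degree at most $j$ with $p(1)=1$.
\end{lemma}
\begin{proof}
For $|\zeta|<1$, use the principal branch to define
\begin{align*}
    s(\zeta):=\Big(\frac{1-\zeta}{1+\zeta}\Big)^q,
    \qquad
    \Psi(\zeta):=\rho\,\frac{1+s(\zeta)}{1-s(\zeta)}.
\end{align*}
The fraction $(1-\zeta)/(1+\zeta)$ maps the disc conformally onto the right half-plane, and $1<q<2$. Hence $1-s$ vanishes only at $\zeta=0$, and this zero is simple. It follows that $\zeta\Psi(\zeta)$ is analytic in the disc. It extends continuously to the closed disc, with $\Psi(\pm1)=\pm\rho$.

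At every other point of the unit circle, $\arg s=\pm q\pi/2=\pm(\pi/2+\theta)$. Writing $\lambda=\Psi(\zeta)$, we have
\begin{align*}
    s=\frac{\lambda-\rho}{\lambda+\rho}
    =\frac{|\lambda|^2-\rho^2+2\mathrm i\rho\im\lambda}{|\lambda+\rho|^2},
\end{align*}
so $\rho^2-|\lambda|^2=2\rho|\im\lambda|\tan\theta$. Thus $\Psi$ maps the unit circle into $\Lambda$. Also $s(\hat\rho)=\hat\kappa^{-q}=1/\kappa$, which gives $\Psi(\hat\rho)=1$.

For $p$ as in the statement, $\zeta^jp(\Psi(\zeta))$ is analytic in the disc and continuous on its closure, and it equals $\hat\rho^{\,j}$ at $\zeta=\hat\rho$. Let $\pi_{\hat\rho}$ be the Poisson probability measure on the circle for the point $\hat\rho$. The Poisson formula and Jensen's inequality give
\begin{align*}
    \hat\rho^{\,2j}\leq\int|p(\Psi(\zeta))|^2\,\pi_{\hat\rho}(d\zeta).
\end{align*}
Finally, $|p(\lambda)|^2$ is a linear combination of the $(N+2)^2$ functions $\re(\lambda^i\bar\lambda^{i'})$ with $0\leq i,i'\leq N+1$. Since $\Lambda$ is compact, Carath\'eodory's theorem gives a probability measure on at most $(N+2)^2+1$ points of $\Lambda$ that assigns these functions the same integrals as the image of $\pi_{\hat\rho}$ under $\Psi$. This measure satisfies \eqref{eq:poly}.
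\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
Let $e_t:=f(w^t)-f_*$. The iterates stay in the initial sublevel set, so convexity gives $e_t\leq R\norm{\nabla f(w^t)}$.

Consider two alternating blocks and $t\geq1$. The partial gradient in the block just minimized is zero, so $\nabla f(w^t)$ lies in the block that is minimized next. The next step is therefore at least as good as an exact line search along the negative gradient. On $\cF_{\mu,L}$, such a line search multiplies the optimality gap by at most $\rho^2$ \citep{deklerk2017}. By smoothness, it also decreases $f$ by at least $\norm{\nabla f(w^t)}^2/(2L)\geq e_t^2/(2LR^2)$. Hence $e_{t+1}\leq\rho^2e_t$ and $1/e_{t+1}\geq1/e_t+1/(2LR^2)$, which proves \eqref{eq:upper-two}.

Minimizing over block $i$ decreases $f$ by at least $\norm{\nabla_if(w^t)}^2/(2L)$. For a uniformly random block, the expected decrease is thus at least $\norm{\nabla f(w^t)}^2/(2nL)$. This is at least $e_t/(n\kappa)$ by strong convexity, and also at least $e_t^2/(2nLR^2)$. Taking expectations and using $\EE e_t^2\geq(\EE e_t)^2$ proves \eqref{eq:upper-n}.
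\end{proof}

\subsection{Proof of Proposition \ref{prop:lens}}
\begin{proof}
Write $\lambda=X+\mathrm iY$ and set
\begin{align*}
    \nu:=1-\rho^2,
    \qquad
    u:=\tfrac12(\rho^2-|\lambda|^2),
    \qquad
    a:=a_\lambda=\nu+u.
\end{align*}
Membership in $\Lambda$ gives $0\leq u<1/2$ and $u^2\geq2\nu\rho^2Y^2$. We apply Lemma~\ref{lem:interp}(a) to the two families of triples
\begin{align*}
    \big((x,\lambda x),\ (ax,0),\ \tfrac a2|x|^2\big),\quad x\in\CC,
    \qquad\text{and}\qquad
    \big((\lambda y,y),\ (0,ay),\ \tfrac a2|y|^2\big),\quad y\in\CC.
\end{align*}
Any interpolant satisfies \eqref{eq:lens-responses}, because the relevant partial gradient vanishes along each family. It remains to check \eqref{eq:interp-sym}, which is symmetric in the two triples. Since $|\lambda|^2=1-\nu-2u$,
\begin{align*}
    \Gamma:=2a-a^2-\nu(1+|\lambda|^2)=u(2-u)\geq0.
\end{align*}
For two triples in the same family, with parameters $x$ and $x'$, the left-hand side of \eqref{eq:interp-sym} is zero and the right-hand side is $\Gamma|x-x'|^2$.

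Now take one triple from each family and put $\zeta=\bar xy$. Then $\delta w=(x-\lambda y,\lambda x-y)$ and $\delta g=(ax,-ay)$. Moreover,
\begin{align*}
    \ip{x}{\lambda y}+\ip{y}{\lambda x}=2X\re\zeta,
    \qquad
    \ip{x}{\lambda y}-\ip{y}{\lambda x}=-2Y\im\zeta.
\end{align*}
After substitution, \eqref{eq:interp-sym} becomes
\begin{align*}
    4\rho a\,|Y\im\zeta|\leq\Gamma(|x|^2+|y|^2)-4uX\re\zeta.
\end{align*}
By Cauchy--Schwarz and $2|\zeta|\leq|x|^2+|y|^2$, it suffices to show that $\Gamma^2/4\geq u^2X^2+\rho^2a^2Y^2$. Using $\Gamma^2/4\geq u^2(1-u)$ and $X^2=1-\nu-2u-Y^2$, we obtain
\begin{align*}
    \frac{\Gamma^2}{4}-u^2X^2-\rho^2a^2Y^2
    &\geq u^2(a+Y^2)-\rho^2a^2Y^2\\
    &\geq au^2-\rho^2Y^2(a^2-u^2)\\
    &\geq a\,(u^2-2\nu\rho^2Y^2)\geq0.
\end{align*}
The last line uses $a^2-u^2=\nu(a+u)\leq2\nu a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
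Replacing $f(w)$ by $ct^2f(w/t)$ multiplies $\mu$ and $L$ by $c$ and the initial gap by $ct^2$. We may therefore assume that $\mu=1-\rho$, $L=1+\rho$ and $\Delta=m$. We construct a random objective on which every deterministic algorithm satisfies \eqref{eq:main} with probability at least $1-\eta$. For a randomized algorithm, averaging over its seed then gives a fixed objective with the same property.

\emph{Step 1: the instance.}
Take $\lambda_l$ and $\omega_l$ from Lemma~\ref{lem:poly}, and put
\begin{align*}
    Q':=2Q+2,
    \qquad
    M:=\lceil mJQ'/\eta^2\rceil,
    \qquad
    d:=2JM.
\end{align*}
Identify $\RR^d$ with $(\CC^M)^J$, and write $x_l\in\CC^M$ for the $l$-th part of $x$. Let $A$ multiply the $l$-th part by $\lambda_l$. Fix $x^*$ with $\frac12a_{\lambda_l}\norm{x_l^*}^2=\omega_l$ for all $l$, set $y^*:=Ax^*$, and define
\begin{align*}
    F(x,y):=\sum_{l=1}^J\sum_{s=1}^Mf_{\lambda_l}\big(x_{l,s}-x^*_{l,s},\ y_{l,s}-y^*_{l,s}\big).
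\end{align*}
The summands act on disjoint variables, so $F\in\cF_{\mu,L}$. By Proposition~\ref{prop:lens}, the best responses of $F$ are
\begin{align}
    x\mapsto Ax,
    \qquad
    y\mapsto b+Ay,
    \qquad\text{where }b:=(I-A^2)x^*.
    \label{eq:affine-responses}
\end{align}
The same proposition gives $\min F=0$, $F(0,0)=\sum_l\omega_l=1$, and
\begin{align}
    F(x,y)\geq\sum_{l=1}^J\frac{a_{\lambda_l}}{2}\norm{x_l-x_l^*}^2.
    \label{eq:marginal}
\end{align}
Draw independent Haar-distributed matrices $U_1,\ldots,U_m$ from the real orthogonal group of $\RR^d$, and let
\begin{align*}
    f(w):=\sum_{i=1}^mF(U_i^\top w_{2i-1},U_i^\top w_{2i}).
\end{align*}
If $n$ is odd, add $\frac12\norm{w_n}^2$; the best response of this block is always zero. Then $f\in\cF_{\mu,L}$, $f_*=0$ and $f(0)=m$.

\emph{Step 2: revealing the rotations.}
For each pair $i$, we maintain a real subspace $E_i\subset\RR^d$, initially $\{0\}$. The \emph{history} consists of the transcript, the subspaces $E_i$, the restrictions of $U_i$ to $E_i$, and the auxiliary Gaussian vectors drawn below. We preserve the following invariant: given the history, the $U_i$ are independent, and each is uniform among the orthogonal maps with its recorded restriction. We use two operations, written without the index $i$.

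To \emph{pull back} a vector $u$ determined by the history, write $u=u'+u''$ with $u'\in UE$ and $u''\perp UE$. The vector $U^\top u'$ is already known. If $u''\neq0$, then $\xi:=U^\top u''/\norm{u''}$ is conditionally uniform on the unit sphere of $E^\perp$. Independently draw a chi variable $r$ with $\dim E^\perp$ degrees of freedom and a standard Gaussian $g'$ in $E$. Then $g:=r\xi+g'$ is a standard Gaussian in $\RR^d$, independent of the history. Record $g$ and add $\xi$ to $E$. If $u''=0$, record an independent standard Gaussian $g$ and leave $E$ unchanged. In both cases, $U^\top u$ is now known and lies in the new subspace, which is contained in $E+\RR g$.

To \emph{push forward} a vector $\xi$ determined by the history, reveal $U\xi$ and add $\xi$ to $E$.

Each operation conditions $U$ only on the image or the preimage of one known vector. By the invariance of Haar measure, both preserve the invariant.

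To answer a call at $w$, first pull back $w_{2i-1}$ and $w_{2i}$ for every pair $i$. The value $f(w)$ is then determined by the history. For a best response in pair $i$, apply the appropriate map in \eqref{eq:affine-responses} to the pulled-back vector and push the result forward. At the end, pull back the blocks of $\hat w$.

This process draws at most $Q'$ Gaussian vectors for each pair. Add independent ones until there are exactly $Q'$. Each is standard Gaussian given all earlier ones, so the $Q'$ vectors of a pair are i.i.d. Let $G_{i,l}\subset\CC^M$ be the complex span of the $l$-th parts of the vectors of pair $i$, and let $G_i:=\bigoplus_lG_{i,l}$. The space $G_i$ contains those vectors and is invariant under $A$. By \eqref{eq:affine-responses} and induction over the operations, after $j$ best-response calls to pair $i$ we have
\begin{align}
    E_i\subset\operatorname{span}_{\RR}\{b,Ab,\ldots,A^{j-1}b\}+G_i.
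    \label{eq:krylov}
\end{align}

\emph{Step 3: the error of the output.}
Let $\Pi_{i,l}$ be the orthogonal projection onto $G_{i,l}$. This space has complex dimension at most $Q'$ and a unitarily invariant law, so $\EE\norm{\Pi_{i,l}x_l^*}^2\leq(Q'/M)\norm{x_l^*}^2$. By Markov's inequality and a union bound, with probability at least $1-mJQ'/(M\eta)\geq1-\eta$,
\begin{align}
    \norm{(I-\Pi_{i,l})x_l^*}^2\geq(1-\eta)\norm{x_l^*}^2
    \qquad\text{for all }i,l.
    \label{eq:good-event}
\end{align}
Assume that this event holds. Let $N_i$ be the number of best-response calls to pair $i$, and put $\hat x:=U_i^\top\hat w_{2i-1}$. By \eqref{eq:krylov}, $\hat x\in\sigma(A)b+G_i$ for a real polynomial $\sigma$ of degree less than $N_i$, with $\sigma=0$ if $N_i=0$. Therefore
\begin{align*}
    x^*-\hat x\in p(A)x^*+G_i,
    \qquad
    p(\lambda):=1-(1-\lambda^2)\sigma(\lambda).
\end{align*}
Here $p(1)=1$ and $\deg p\leq N_i+1$. Projecting the $l$-th part onto the orthogonal complement of $G_{i,l}$ and using \eqref{eq:good-event} gives
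\begin{align*}
    \norm{\hat x_l-x_l^*}^2\geq(1-\eta)\,|p(\lambda_l)|^2\norm{x_l^*}^2.
\end{align*}
By \eqref{eq:marginal} and \eqref{eq:poly}, pair $i$ contributes at least $(1-\eta)\hat\rho^{\,2(N_i+1)}$ to $f(\hat w)$. The function $t\mapsto\hat\rho^{\,2t}$ is convex and decreasing, and $\sum_iN_i\leq N$. Hence $f(\hat w)\geq(1-\eta)\,m\,\hat\rho^{\,2(N/m+1)}$, which is \eqref{eq:main}.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:complexity} and \ref{cor:convex}}
\begin{proof}
We use the elementary bounds $\ln(1/\rho)\geq2/\kappa$ and $\ln(1/\hat\rho)\leq2/(\hat\kappa-1)$. The upper bounds in \eqref{eq:complexity-two} and \eqref{eq:complexity-n} follow from Proposition~\ref{prop:upper}, together with Markov's inequality for random blocks.

Suppose that $N$ best responses and $Q$ total calls suffice in every dimension. For each $\eta<1/2$, the success event intersects the event in Theorem~\ref{thm:main}, so $(1-\eta)\hat\rho^{\,2(N/m+1)}\leq\varepsilon$. Letting $\eta\to0$ gives $N/m+1\geq\frac14(\hat\kappa-1)\ln(1/\varepsilon)$. This proves both lower bounds. The asymptotic statements follow from \eqref{eq:effective-bound}.

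For Corollary~\ref{cor:convex}, put $t:=N/m+1$ and apply Theorem~\ref{thm:main} with $\mu=L/(10t)$, $\Delta=\mu R^2/2$ and $\eta=1/4$. Strong convexity places the initial sublevel set within distance $R$ of $w^*$. By \eqref{eq:effective-bound}, $\hat\kappa-1\geq2t-1\geq t$, so $\hat\rho^{\,2t}\geq e^{-4}$. With probability at least $3/4$, the gap is thus at least $3e^{-4}LR^2/(80t)$. Finally, $t\leq4N/n$ because $m\geq n/3$ and $N\geq n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:realization}}
\begin{proof}
We apply Lemma~\ref{lem:interp}(b) to the families
\begin{align*}
    \big((x,T(x)),\ (\nabla\varphi(x),0),\ \varphi(x)\big)
    \qquad\text{and}\qquad
    \big((T(y),y),\ (0,\nabla\varphi(y)),\ \varphi(y)\big),
\end{align*}
where $x,y\in\RR^d$. Any interpolant has the required properties.

For two triples in the same family, with parameters $x$ and $x'$, strong convexity of $\varphi$ gives $h-h'-\ip{g'}{\delta w}\geq\norm{x-x'}^2/(2B)$. Also $\norm{\delta w}^2+\norm{\delta g}^2\leq3B^2\norm{x-x'}^2$, so the condition holds.

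Now let $(w,g,h)$ come from the first family and $(w',g',h')$ from the second. The opposite order follows by exchanging the blocks. Put
\begin{align*}
    S:=\max\big\{\norm{T(x)-x},\ \norm{\nabla\varphi(x)},\ \norm{T(x)-y}\big\}.
\end{align*}
By \eqref{eq:descent-map} and strong convexity,
\begin{align*}
    h-h'-\ip{g'}{\delta w}
    &=\big[\varphi(x)-\varphi(T(x))\big]
    +\big[\varphi(T(x))-\varphi(y)-\ip{\nabla\varphi(y)}{T(x)-y}\big]\\
    &\geq\frac{S^2}{2B}.
\end{align*}
Since $\norm{x-y}\leq2S$, both $\norm{x-T(y)}$ and $\norm{\nabla\varphi(y)}$ are at most $S+2BS\leq3BS$. Thus $\norm{\delta w}^2+\norm{\delta g}^2\leq20B^2S^2$, and the condition holds with $\mu=1/(40B^3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowdim}}
\begin{proof}
A \emph{register} is a copy of $\RR^{4k}$, and a \emph{key} is a vector in a register with norm at most $10$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,2]$ and to zero on $[3,\infty)$. For a key $\alpha$, let
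\begin{align*}
    p_\alpha(a):=-\chi(\norm a/R_0)\ip\alpha a,
    \qquad
    h_\alpha(a):=\tfrac12\norm a^2+p_\alpha(a).
\end{align*}
We have $\norm{\nabla^2p_\alpha}=O(1/R_0)$ independently of the dimension. Fix an absolute constant $R_0\geq10$ for which this norm is at most $1/4$. Then $h_\alpha$ is $3/4$-strongly convex with minimizer $\alpha$. Let $C_0\geq1$ be an absolute constant that bounds $|p_\alpha|$, $\norm{\nabla p_\alpha}$, and the norms of the gradient and the Hessian of $a\mapsto\chi(\norm a)$. Set
\begin{align*}
    \gamma:=(100C_0^2)^{-2},
    \qquad
    \ell_c(t):=\min\{1,\max\{0,c-t\}\},
    \qquad
    \clip(u):=\frac{u}{\max\{1,\norm u\}}.
\end{align*}

\emph{Step 1: a recursive construction.}
For a list $I$ of $2^j-1$ keys, we define a potential $\varphi_I$, a vector field $v_I$ and a point $x_I^*$, all on $j$ registers. For $j=1$ and $I=(\alpha)$, let
\begin{align*}
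    \varphi_I:=h_\alpha,
    \qquad
    v_I(a):=\clip(\alpha-a),
    \qquad
    x_I^*:=\alpha.
\end{align*}
For $j\geq2$, split the list at its middle key as $I=(I_0,\alpha,I_1)$, and let $\alpha'$ be the last key of $I_0$. Write $x=(z,a)$, where $a=x_j$ is the last register, and put $t:=\norm{a-\alpha}$ and $t':=\norm{x_1-\alpha'}$. Define
\begin{align*}
    \varphi_I(x)&:=h_\alpha(a)+\gamma\big[(1-\chi(t))\,\varphi_{I_0}(z)+\chi(t)\,\varphi_{I_1}(z)\big],\\
    v_I(x)&:=\Big((1-\ell_4(t))\,v_{I_0}(z)+\ell_2(t)\,v_{I_1}(z),\ \ \ell_5(\min\{t,t'\})\clip(\alpha-a)\Big),\\
    x_I^*&:=(x_{I_1}^*,\alpha).
\end{align*}
By induction, $\nabla\varphi_I(x_I^*)=v_I(x_I^*)=0$, and the first register of $x_I^*$ holds the last key of $I$. The weights $1-\ell_4$ and $\ell_2$ have disjoint supports, so $\norm{v_I}\leq j$. The Lipschitz constant of $v_I$ is at most twice the bound for $j-1$ plus $2j$, and is therefore at most $4^j$.

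\emph{Step 2: the potential is strongly convex.}
Let $P_I(x):=\varphi_I(x)-\frac12\sum_{i=1}^j\gamma^{j-i}\norm{x_i}^2$. Then
\begin{align*}
    P_I(x)=p_\alpha(a)+\gamma\big[(1-\chi(t))P_{I_0}(z)+\chi(t)P_{I_1}(z)\big].
\end{align*}
With subscripts denoting derivatives in registers, we claim that
\begin{align}
\begin{aligned}
    |P_I|&\leq2C_0,
    &\qquad\norm{\nabla_iP_I}&\leq2C_0\gamma^{j-i},\\
    \norm{\nabla^2_{ii}P_I}&\leq\tfrac13\gamma^{j-i},
    &\qquad\norm{\nabla^2_{il}P_I}&\leq4C_0^2\gamma^{j-i}\quad(i<l).
\end{aligned}
\label{eq:derivative-bounds}
\end{align}
These bounds hold for $j=1$. For $j\geq2$ we have $|P_I|\leq C_0+2\gamma C_0$. A derivative involving only $z$ is $\gamma$ times a convex combination of the corresponding derivatives for $I_0$ and $I_1$. The gradient and the Hessian in $a$ have norms at most $C_0+4\gamma C_0^2$ and $\frac14+4\gamma C_0^2$. The mixed derivative in $x_i$ and $a$ has norm at most $\gamma C_0\cdot4C_0\gamma^{j-1-i}$. This proves \eqref{eq:derivative-bounds}.

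Let $D$ multiply register $i$ by $\gamma^{j-i}$. The matrix $D^{-1/2}\nabla^2P_ID^{-1/2}$ has diagonal blocks of norm at most $1/3$ and off-diagonal blocks of norm at most $4C_0^2\gamma^{|i-l|/2}$. In each block row, these norms sum to at most $\frac13+8C_0^2\sqrt\gamma/(1-\sqrt\gamma)\leq\frac12$. Hence
\begin{align}
    \tfrac12D\preceq\nabla^2\varphi_I\preceq\tfrac32D.
    \label{eq:potential-hessian}
\end{align}

\emph{Step 3: the field is a descent direction.}
Let $G_I:=-\ip{v_I}{\nabla\varphi_I}$. We claim that
\begin{align}
    G_I(x)\geq\gamma^j\min\{1,\norm{x-x_I^*}^2\}.
    \label{eq:field-descent}
\end{align}
For $j=1$ this follows from the strong convexity of $h_\alpha$. For $j\geq2$, the difference $\nabla_a\varphi_I-\nabla h_\alpha$ has norm at most $4\gamma C_0^2$ and vanishes unless $t\geq2$. Hence $\ip{a-\alpha}{\nabla_a\varphi_I}\geq t^2/2$. Also, $\chi(t)=0$ wherever $1-\ell_4(t)>0$, and $\chi(t)=1$ wherever $\ell_2(t)>0$. Therefore
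\begin{align*}
    G_I(x)\geq\tfrac12\ell_5(\min\{t,t'\})\min\{1,t^2\}
    +\gamma(1-\ell_4(t))\,G_{I_0}(z)+\gamma\ell_2(t)\,G_{I_1}(z).
\end{align*}
All three terms are nonnegative by induction, and there are three cases.
\begin{itemize}[leftmargin=*]
    \item If $t\leq1$, the first and third terms sum to at least $t^2/2+\gamma^j\min\{1,\norm{z-x_{I_1}^*}^2\}$.
    \item If $t>1$ and $\min\{t,t'\}\leq4$, the first term equals $1/2$.
    \item If $t,t'>4$, then $\norm{z-x_{I_0}^*}\geq t'>1$, so the second term is at least $\gamma^j$.
\end{itemize}
Each case gives \eqref{eq:field-descent}.

\emph{Step 4: the objective.}
Let $K:=2^k-1$ and $I=(\alpha_1,\ldots,\alpha_K)$, and abbreviate $\varphi:=\varphi_I$ and $x^*:=x_I^*$. The domain has dimension $d=4k^2$. By \eqref{eq:derivative-bounds}, $\norm{\nabla P_I}\leq4C_0$. With $R_1:=8C_0\gamma^{-k}$, it follows that
\begin{align*}
    \ip x{\nabla\varphi(x)}\geq\gamma^k\norm x^2-4C_0\norm x\geq\tfrac12\gamma^k\norm x^2
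    \qquad\text{whenever }\norm x\geq R_1.
\end{align*}
In particular, $\norm{x^*}<R_1$. Let $\Pi$ be the projection onto the ball of radius $R_1$ about the origin, and put
\begin{align*}
    v(x):=v_I(x)-(x-\Pi(x)).
\end{align*}
The added term does not depend on the keys and vanishes at $x^*$. Its contribution to $-\ip v{\nabla\varphi}$ is nonnegative everywhere. When $\norm x\geq2R_1$, this contribution is at least $\gamma^k\norm x^2/4\geq\gamma^k\norm{x-x^*}^2/9$. When $\norm x\leq2R_1$, \eqref{eq:field-descent} gives $G_I(x)\geq\gamma^k\norm{x-x^*}^2/(9R_1^2)$.

Together with \eqref{eq:potential-hessian}, this gives a number $B_0=2^{O(k)}$, greater than one and independent of the keys, such that $\varphi\in\cF_{1/B_0,B_0}$, the field $v$ is $B_0$-Lipschitz, and
\begin{align*}
    -\ip{v(x)}{\nabla\varphi(x)}\geq\norm{x-x^*}^2/B_0
    \qquad\text{for all }x.
\end{align*}
Define $T(x):=x+B_0^{-4}v(x)$, which is $2$-Lipschitz. Both $\norm{v(x)}$ and $\norm{\nabla\varphi(x)}$ are at most $B_0\norm{x-x^*}$, so smoothness gives
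\begin{align*}
    \varphi(x)-\varphi(T(x))\geq\frac{\norm{x-x^*}^2}{2B_0^5}
    \geq\frac{\norm{T(x)-x}^2+\norm{\nabla\varphi(x)}^2}{4B_0^7}.
\end{align*}
Proposition~\ref{prop:realization} with $B=4B_0^7$ yields $f\in\cF_{\mu,L}$ whose two best-response maps are both $T$. The parameters $\mu$ and $L$ depend only on $k$, and $\kappa=1+1600B^6\leq C^k$. The minimizer is $w^*=(x^*,x^*)$. Since $\norm{x^*}^2\leq100k$, we have $\Delta\leq100kL$.

\emph{Step 5: each call discloses at most one key.}
We finish with a zero-chain argument in the style of \citet{carmon2020}. Say that $x$ \emph{shows} a key if some register of $x$ is at distance less than $5$ from it. We claim that for each $i\leq K$ there is a map $V_i$, depending only on $\alpha_1,\ldots,\alpha_i$, such that $v_I(x)=V_i(x)$ whenever $x$ shows none of $\alpha_i,\ldots,\alpha_K$.

We prove this for every list by induction. It is trivial for a list of one key. For $I=(I_0,\alpha,I_1)$ there are three cases.
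\begin{itemize}[leftmargin=*]
    \item If key $i$ belongs to $I_0$, then $x$ shows neither $\alpha'$ nor $\alpha$. Thus $v_I(x)=(v_{I_0}(z),0)$, and we use the claim for $I_0$.
    \item If key $i$ is $\alpha$, then $\ell_2(t)=0$, so $v_I(x)$ does not involve $I_1$.
    \item If key $i$ belongs to $I_1$, then $I_1$ enters only through $v_{I_1}(z)$, and we use the claim for $I_1$.
\end{itemize}

Now draw the keys independently and uniformly from the ball of radius $10$, and fix a deterministic algorithm. By padding, assume that it makes exactly $K-1$ calls. Let $x^{(i)}$ be the argument of $T$ in its $i$-th call, and let $x^{(K)}$ be the first block of its output. Consider a simulated run in which the $i$-th call is answered with $V_i$ in place of $v_I$. In that run, $x^{(i)}$ is independent of $\alpha_i,\ldots,\alpha_K$. A uniform key lies within distance $5$ of a fixed vector with probability at most $2^{-4k}$. By a union bound over calls, keys and registers, the probability that some $x^{(i)}$ shows a key of index at least $i$ is at most
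\begin{align*}
    K^2k\,2^{-4k}\leq k\,4^{-k}\leq\tfrac14.
\end{align*}
Outside this event, the simulated and the true runs coincide by induction, and the output does not show $\alpha_K$. The first register of $x^*$ is $\alpha_K$, so $\norm{\hat w-w^*}\geq5$. Consequently,
\begin{align*}
    f(\hat w)-f_*\geq\frac{25\mu}{2}\geq\frac{\Delta}{8k\kappa}.
\end{align*}
The event $\norm{\hat w-w^*}\geq5$ depends on $f$ only through $T$ and $x^*$, and $\Delta>0$ almost surely. Averaging over the seed of a randomized algorithm therefore gives a fixed list of keys for which the bound holds with probability at least $3/4$.

Finally, take $\varepsilon=1/(16k\kappa)$. Then $d$, $\log\kappa$ and $\log(1/\varepsilon)$ are all polynomial in $k$, whereas at least $2^k-1$ calls are necessary.
\end{proof}

\end{document}
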